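# Auto-Bidding under Return-on-Spend Constraints: The Exact Cost of Value Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-bidder with a budget and a return-on-spend (RoS) target usually knows its values only through a predictor and historical data. Han et al. (WWW 2026) bid with conformal upper bounds and guarantee reward and RoS up to a factor $1+\xi$, where $\xi$ is the largest error of these bounds divided by the smallest value. One outlier can make this factor large, and one zero value makes it infinite.

We give an algorithm with a guarantee at every factor $\kappa\ge1$ simultaneously. At $\kappa=1$ its loss is governed by the mean absolute prediction error. At $\kappa=1+\xi$ it recovers the earlier theorem with a smaller RoS violation. For every value distribution on a finite feature space and every $\kappa$, we also determine the exact leading term of the minimax regret, and of the minimax RoS violation among algorithms that have no regret when buying everything is feasible. A randomized version of our algorithm attains both. The calibration sample needed for $O(\sqrt T)$ additive terms falls from $T/\alpha$ to order $\sqrt T\log(1/\alpha)$, which is optimal.

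## 1 Introduction

Advertising platforms bid for their advertisers in long sequences of auctions. The bidding agent maximizes total value, must stay within a budget, and must earn enough value per unit of spend. Conversions are reported late, so the agent works with predicted values. Its prediction errors may be correlated with the competing bids: the impressions that are cheap to win can be the overestimated ones.

Han et al. [1] handle this with an upper bound $\hat v_t$ that covers all $T$ values with probability $1-\alpha$. They pass it to the algorithm of Feng et al. [2]. Let $\xi=\max_t|\hat v_t-v_t|/\min_t v_t$, and suppose that the request distributions deviate from their average by $O(1)$ in total. Their main theorem [1, Section 3.3], in the form its proof yields, is
$$
\mathbb E[\mathrm{OPT}-(1+\xi)\,\mathrm{Reward}]\le O(\sqrt T),\qquad
\mathrm{Spend}-(1+\xi)\,\mathrm{Reward}\le O(\sqrt T\log T). \tag{1}
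$$
Here OPT is the hindsight optimum under the true values. The factor $1+\xi$ is set by the worst of the $T$ auctions, and the conformal bound is finite only with at least $T/\alpha-1$ calibration points of each type. This leads to our question:

*For a given distribution of features and values, how much reward and how much RoS must a bidder give up because it cannot see the values?*

Our answer rests on two ideas. First, the RoS constraint involves only the total value won, so we bound that total instead of each value. The best miscoverage level then turns out to be the bidder's own win rate, which can be tracked online without observing values. Second, the objective and the constraint call for different surrogates of the value, and the best surrogate for the objective is random. We make three contributions.

(i) We bound regret and RoS violation at every factor $\kappa\ge1$ by an average error $\Psi(\kappa)$ (Theorem 1). This implies (1) without the factor $\log T$ (Corollary 1). It needs no positive lower bound on the values, and its $O(\sqrt T)$ terms tolerate a total deviation of $\sqrt T/\log T$. On some instances it reduces the violation from $\Theta(T)$ to $O(\sqrt T)$ (Section 4).

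(ii) Randomization gives regret $\Gamma(\kappa)$ per auction, for an explicit functional $\Gamma$, with the same violation bound (Theorem 2). On finite feature spaces $\Gamma(\kappa)$ and $\Psi(\kappa)$ are both optimal, including the constant, for every value distribution (Theorem 3).

(iii) For a fixed number of types, using $n$ calibration points costs $O(T\log(1/\alpha)/n)$ beyond a constant multiple of $T\Psi(\kappa)$. This order cannot be improved (Proposition 3).

### 1.1 Related Work

**Auto-bidding with constraints.** For known values and i.i.d. truthful auctions, Feng et al. [2] obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation. We follow their primal-dual scheme and use their observation that a large RoS multiplier limits the loss in one auction. Our treatment of the budget and our measure of non-stationarity come from Balseiro et al. [3]. Chiefari et al. [4] cover general constraints, with bounds that depend on a Slater parameter. Our dual update includes a per-round allowance, as does that of Yu et al. [5], and is additive, like the multiplier updates of Lucier et al. [6]. All of these works observe the values or constraint functions.

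**Auto-bidding with unknown values.** Vijayan et al. [7] and Hu et al. [8] learn values from feedback received during the campaign. As in [1], we use no such feedback and compete with a benchmark that knows every realized value. Shekhar and Howard [9] calibrate forecast errors against a finite catalog of pacing policies.

**Uncertainty quantification and robustness.** Our bound on the total value is the variational formula of Rockafellar and Uryasev [10]. Linearizing a concave objective by online learning is due to Agrawal and Devanur [11]. Our offset update is a form of online quantile tracking [12, 13], with the win rate in place of a fixed target. Integrating a confidence band for a distribution function appears in [14]. The hard instances for the violation are the extremal distributions behind trimming bounds [15]. Randomizing to minimize worst-case regret is familiar from robust pricing [16], and fixing marginals while leaving the correlation free is the approach of Carroll [17].

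## 2 Problem Setting

### 2.1 Auto-Bidding Problem

The request in auction $t\in[T]$ is $\gamma_t=(z_t,v_t,x_t,p_t)\sim\mathcal P_t$. It consists of a feature $z_t$, a value $v_t\in[0,1]$, and allocation and payment rules $x_t,p_t:\mathbb R_{\ge0}\to[0,1]$. Auctions are truthful: $x_t$ is nondecreasing and $p_t(b)=bx_t(b)-\int_0^b x_t(s)\,ds$. Hence $p_t(0)=0$, and for $c\ge0$ the bid $b=c$ maximizes $cx_t(b)-p_t(b)$.

For bids $b_1,\dots,b_T$, let
$$\mathrm{Reward}=\sum_t v_tx_t(b_t),\qquad \mathrm{Spend}=\sum_t p_t(b_t).$$
The budget is $B=\rho T$ with $\rho\in(0,1]$, and the RoS target is scaled to 1. OPT is the supremum of Reward over bids chosen in hindsight subject to $\mathrm{Spend}\le\min\{B,\mathrm{Reward}\}$.

An online algorithm must always keep $\mathrm{Spend}\le B$. At a factor $\kappa\ge1$, its regret and violation are
$$
\mathrm{Reg}_\kappa=\mathbb E[\mathrm{OPT}-\kappa\,\mathrm{Reward}],\qquad
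\mathrm{Vio}_\kappa=\mathbb E[\mathrm{Spend}-\kappa\,\mathrm{Reward}].
$$
Expectations are conditional on the historical data unless stated otherwise.

### 2.2 Auto-Bidding with Uncertainty

The bidder sees $z_t$ before bidding, and $x_t(b_t)$ and $p_t(b_t)$ afterwards. It sees no values during the campaign. It has a fixed predictor $\hat m$ with range in $[0,1]$, trained on separate data, and a calibration set of feature-value pairs. The value may depend on $(x_t,p_t)$ in any way. The following assumptions are those used for the online result of [1].

**Assumption 1 (Independence).** The requests and the calibration points are mutually independent.

**Assumption 2 (Types).** Each request has a type $k_t\in[K]$, which is a known function of $(t,z_t)$. Given $k_t=k$, the pair $(z_t,v_t)$ has law $Q_k$. The calibration set contains $n_k\ge n\ge1$ draws from $Q_k$.

Types may be fixed in advance, or may be bins of the prediction. We write $\mathbb E_k$ for expectation under $Q_k$, and $\pi_k=\frac1T\sum_t\mathbb P(k_t=k)$. The *discrete model* is the case where the feature space is $[K]$, $k_t=z_t$, and every $\pi_k>0$.

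Let $\varepsilon_t$ be the total variation distance from $\mathcal P_t$ to $\bar{\mathcal P}=\frac1T\sum_s\mathcal P_s$, and let $\mathrm{MD}=\sum_t\varepsilon_t$. Where [1] assumes $\mathrm{MD}=O(1)$, we take as input any $\Delta\in[1,T]$ with $\mathrm{MD}\le\Delta$.

## 3 Main Results

### 3.1 Uncertainty Quantification of the Total Value

We use the signed score $S=v-\hat m(z)$ of [1]. For every allocation $x\in[0,1]$ and every offset $d\in[-1,1]$,
$$
vx\le(\hat m(z)+d)_+\,x+(S-d)_+ . \tag{2}
$$
The last term does not involve the auction. Its mean $H_k(d)=\mathbb E_k(S-d)_+$ can therefore be estimated offline, however the won impressions are selected.

Let $N_k(s)$ be the number of calibration scores of type $k$ that exceed $s$. For $\alpha\in(0,1)$, put $L=\log(8K/\alpha)$ and $\ell_i=L+2\log(i+1)$, and define
$$
\hat G_k(s)=\min\Big\{1,\frac{\big(\sqrt{N_k(s)}+\sqrt{\ell_{N_k(s)}}\big)^2}{n_k}\Big\},\qquad
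\hat H_k(d)=\int_d^1\hat G_k(s)\,ds .
$$
Since $\hat G_k$ is nonincreasing, $\hat H_k$ is convex with subgradient $-\hat G_k$. Below, $C$ is an absolute constant.

**Proposition 1.** *There is an event $\mathcal E$, determined by the calibration data and of probability at least $1-\alpha$, on which*
$$
H_k(d)\le\hat H_k(d)\le(1+\delta)H_k(d)+C\,\frac{L+\log(1/\delta)}{\delta n}
$$
*for all $k$, $d\in[-1,1]$ and $\delta\in(0,1]$. On $\mathcal E$, the empirical distribution function of the values of each type is also uniformly within $\sqrt{L/(2n)}$ of the true one.*

See Appendix A.1 for the proof. Because the bound is uniform in $d$, the offset may be chosen adaptively.

### 3.2 Two Measures of Value Uncertainty

A surrogate $w$ loses nothing at factor $\kappa$ if $v\le w\le\kappa v$. Our first measure is the average distance to this interval:
$$
\psi_\kappa(w,v)=(v-w)_++(w-\kappa v)_+,\qquad
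\Psi(\kappa)=\sum_k\pi_k\min_{d\in[-1,1]}\mathbb E_k\,\psi_\kappa(\hat m(z)+d,\,v).
$$
Taking $d=0$ shows that $\Psi(1)$ is at most the mean absolute error of the predictor.

Our second measure concerns a random surrogate with law $\nu$ on $[0,1]$, which faces the worst price $s$ for each value:
$$
\varphi_\kappa(\nu,v)=\sup_{s\in\mathbb R}\big\{(v-s)_+-(\kappa v-s)\,\nu([s,\infty))\big\},\qquad
\Gamma(\kappa)=\sum_k\pi_k\inf_\nu\mathbb E_k\,\varphi_\kappa(\nu,v).
$$
The expression in braces is nonpositive for $s\le0$, at most 1 for $s\in[0,1]$, and zero for $s>1$. It is also $\kappa$-Lipschitz in $v$. Thus $\varphi_\kappa$ lies in $[0,1]$ and is $\kappa$-Lipschitz in $v$.

**Proposition 2.** *In the discrete model, $\Gamma(\kappa)\le\Psi(\kappa)$, and*
$$\Psi(1)=\mathbb E\,|v-\mathrm{median}(v\mid z)|\le\mathbb E\,|v-\mathbb E(v\mid z)|\le2\Gamma(1).$$
*Each of $\Gamma(\kappa)$ and $\Psi(\kappa)$ is zero if and only if $\operatorname{ess\,sup}(v\mid z)\le\kappa\operatorname{ess\,inf}(v\mid z)$ for all $z$.*

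See Appendix A.2 for the proof. A purely multiplicative guarantee such as (1) thus describes only the range of $\kappa$ in which both curves have reached zero.

### 3.3 Online Bidding with Unobserved Values

Algorithm 1 records an optimistic value $r_t$ for each auction, given by (2), and enforces the RoS constraint on these records.

---

**Algorithm 1: Bidding with a bound on the total value**

**Input:** $T$, $\rho$, $\Delta$, and the functions $\hat m,\hat G_k,\hat H_k$. The randomized mode also takes laws $\nu_1,\dots,\nu_K$ on $[0,1]$.

**Initialize:** $y_1=1$, $f_1=\frac12$, $\mu_1=\frac1T$, and $d_1=0\in\mathbb R^K$. Set $\eta=\frac1{6\sqrt T}$, $a=\frac2{\sqrt T}+\frac\Delta T$, $\theta=2\sqrt{K/T}$, and $\zeta=\frac1{\rho\sqrt T}$.

**For** $t=1,\dots,T$: bid 0 if the remaining budget is below 1. Otherwise let $k=k_t$ and proceed as follows.

1. Set $w_t=(\hat m(z_t)+d_{t,k})_+$, $h_t=\hat H_k(d_{t,k})$, and $\lambda_t=1/y_t-1$.
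2. Set $u_t=w_t$ (*deterministic mode*), or draw $u_t\sim\nu_k$ (*randomized mode*).
3. Bid $b_t=(u_t+\lambda_tw_t)/(\mu_t+\lambda_t)$. Set $r_t=w_tx_t(b_t)+h_t$ and $g_t=r_t-p_t(b_t)$.
4. Set $d_{t+1,k}=\mathrm{Proj}_{[-1,1]}\big(d_{t,k}+\theta[\hat G_k(d_{t,k})-x_t(b_t)\mathbf 1\{w_t>0\}]\big)$. Keep the other offsets.
5. Set $\tilde y_t=y_t+\eta(g_t+a)$ and $y_{t+1}=\mathrm{Proj}_{[f_t,1]}(\tilde y_t)$.
6. Set $o_t=(f_t-\tilde y_t)_+/\eta$ and $f_{t+1}=f_t/(1+\frac{o_t}{2\Delta})$.
7. Set $\mu_{t+1}=\mathrm{Proj}_{[1/T,\,1/\rho]}\big(\mu_t-\zeta(\rho-p_t(b_t))\big)$.

---

Step 4 moves the offset toward the point where its estimated miscoverage probability equals the win rate. Steps 5 and 6 cap the RoS multiplier, and raise the cap only as a deficit accumulates there. This limits the effect of non-stationarity.

The lower-order terms in our bounds are
$$
R_0=\frac{4\sqrt T}\rho+2\Delta,\qquad
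V_0=8\sqrt T+3\Delta\log_2\frac{5T}\Delta,\qquad
E_\delta=2\sqrt{KT}+CT\,\frac{L+\log(1/\delta)}{\delta n}.
$$

**Theorem 1.** *Algorithm 1 never exceeds the budget. Under Assumptions 1 and 2, on $\mathcal E$, the deterministic mode satisfies*
$$
\mathrm{Reg}_\kappa\le(1+\delta)\,T\,\Psi(\kappa)+E_\delta+R_0, \tag{3}
$$
$$
\mathrm{Vio}_\kappa\le(1+\delta)\,T\,\Psi(\kappa)+E_\delta+V_0, \tag{4}
$$
*simultaneously for all $\kappa\ge1$ and $\delta\in(0,1]$. Bound (4) also holds in the randomized mode.*

See Appendix A.3 for the proof. Neither $\kappa$ nor $\delta$ is an input to the deterministic mode.

Fix $K$ and $\rho$, and suppose that $n\ge L\sqrt T$ and $\Delta\le\sqrt T/\log T$. Both bounds are then at most $2T\Psi(\kappa)+O(\sqrt T)$. The terms $R_0$ and $V_0$ remain $o(T)$ for every $\Delta=o(T)$. In comparison, the analysis in [1] gives $O(\sqrt T(1+\mathrm{MD}))$, which is linear once $\mathrm{MD}=\sqrt T$. If our input $\Delta$ underestimates MD, the only change is an extra $5\sqrt T(\mathrm{MD}-\Delta)$ in the regret.

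**Corollary 1.** *Let $\hat v_t$ be the conformal bounds of [1], with equal weights within each type. Suppose that they and $\xi$ are finite. The deterministic mode satisfies*
$$\mathbb E[\mathrm{OPT}-(1+\xi)\,\mathrm{Reward}]\le R_0+2\sqrt{KT}+12L\quad\text{on }\mathcal E,$$
$$\mathrm{Spend}-(1+\xi)\,\mathrm{Reward}\le V_0+2\sqrt{KT}+12L\quad\text{for every request sequence.}$$

See Appendix A.4 for the proof. With $K$, $\rho$, $\alpha$ and $\Delta$ constant, as in [1], both right-hand sides are $O(\sqrt T)$.

For the randomized mode, fix a factor $\kappa$ and a floor $\omega\in[0,1]$. Let $\hat\nu_k$ minimize, to within $1/\sqrt n$, the average of $\varphi_\kappa(\nu,v)$ over the calibration values of type $k$. This is a convex problem in $\nu$, solved once before bidding. Let $\nu_k$ be the law of $\max\{u,\omega\}$ for $u\sim\hat\nu_k$.

**Theorem 2.** *Under Assumptions 1 and 2, on $\mathcal E$, the randomized mode with these laws satisfies (4) at every factor, and*
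$$
\mathrm{Reg}_\kappa\le T\,\Gamma(\kappa)+3\kappa T\sqrt{L/n}+\omega T+R_0 .
$$

See Appendix A.5 for the proof.

### 3.4 Optimality of the Guarantees

Fix any law $Q$ of $(z,v)$ in the discrete model. A *market* consists of a budget rate $\rho$ and i.i.d. requests whose $(z,v)$-marginal is $Q$. For an algorithm, specified for each $T$, let
$$
\mathsf R_\kappa=\sup_{\text{markets}}\limsup_{T\to\infty}\frac{\mathrm{Reg}_\kappa}T,\qquad
\mathsf V_\kappa=\sup_{\text{markets}}\limsup_{T\to\infty}\frac{\mathrm{Vio}_\kappa}T .
$$
Here the expectations also average over the calibration data.

An algorithm that always bids zero has no violation, so a lower bound on $\mathsf V_\kappa$ needs some requirement on reward. Call a market *easy* if buying everything is feasible on average. Formally, some bid $\bar b$ satisfies $x(\bar b)=\sup_bx(b)$ almost surely and $\mathbb E\,p(\bar b)\le\min\{\rho,\mathbb E\,vx(\bar b)\}$. Let $\mathsf R^{\rm easy}$ be $\mathsf R_1$ with the supremum restricted to easy markets. An algorithm is *consistent* if $\mathsf R^{\rm easy}\le0$.

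**Theorem 3.** *For every such $Q$ and every $\kappa\ge1$, the following hold.*

*(a) Every algorithm has $\mathsf R_\kappa\ge\Gamma(\kappa)$. This holds even if it knows the market, ignores the RoS constraint, and sees each value after its auction.*

*(b) Every algorithm without value feedback has $\mathsf V_\kappa+\mathsf R^{\rm easy}\ge\Psi(\kappa)$, even if it knows $Q$. In particular, every consistent one has $\mathsf V_\kappa\ge\Psi(\kappa)$.*

*(c) Suppose $n/\log T\to\infty$. The algorithm of Theorem 2 with $\alpha=1/T$, $\omega=T^{-1/4}$ and $\Delta=1$ is consistent. It has $\mathsf R_\kappa=\Gamma(\kappa)$, and $\mathsf V_{\kappa'}=\Psi(\kappa')$ for all $\kappa'\ge1$.*

See Appendix A.6 for the proof. The pairs of guarantees available to consistent algorithms are therefore exactly $[\Gamma(\kappa),\infty)\times[\Psi(\kappa),\infty)$. To first order, such algorithms face no trade-off between the two losses.

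The calibration term is also necessary, even for noiseless values.

**Proposition 3.** *Let $K=1$, $B=T$ and $q=\log(1/\alpha)/(2n)$, with $8/T\le q\le1/2$. Let every impression have the same feature and be offered at price $\frac12+\frac q4$. In market $M_0$ all values are $\frac12$. In market $M_1$ a value is 1 with probability $q$ and $\frac12$ otherwise.*

*Suppose an algorithm without value feedback has $\mathbb E\,\mathrm{Reward}\ge\frac12\mathbb E\,\mathrm{OPT}$ in $M_1$, with probability at least $1-\alpha$ over its $n$ calibration points. Then in $M_0$, where $\Psi\equiv0$, it has*
$$\mathrm{Vio}_1\ge\frac{T\log(1/\alpha)}{64\,n}.$$

See Appendix A.7 for the proof. Together with Theorem 1, this shows that $\sqrt T\log(1/\alpha)$ is the right order of $n$ for an $O(\sqrt T)$ violation.

## 4 Examples

Both examples have a single feature and are computed in closed form.

**Rare high values.** Let $v=1$ with probability $q=T^{-1/2}$, and $v=\frac12$ otherwise. Let every price be 1, let $B=T$, and fix $\alpha$. With $n\ge T/\alpha$, the conformal bound of [1] equals 1 with probability tending to one. Their budget multiplier then stays at zero and every bid exceeds 1. Their algorithm wins all auctions, so $\mathrm{Vio}_1=(1-q)T/2$.

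Here $\Psi(1)\le q/2$. Theorem 1 therefore gives $\mathrm{Reg}_1\le O(\sqrt T)$ and $\mathrm{Vio}_1\le O(\sqrt T)$, already for $n\ge\sqrt T$.

**Binary conversions.** Let $v$ be Bernoulli with mean $q\in(0,1)$. Zero values occur, so (1) gives no information. Proposition 2 gives $\Psi(1)=\min\{q,1-q\}$ and $\Gamma(1)\ge q(1-q)$.

Take $\nu([s,\infty))=\min\{1,q^2/s\}$ for $s\in(0,1]$. Then $\varphi_1(\nu,0)=q^2$. Since $s+q^2/s\ge2q$, we also have $\varphi_1(\nu,1)\le(1-q)^2$. Averaging gives $\Gamma(1)=q(1-q)$. At $q=\frac12$, the optimal regret is $T/4$ and the optimal violation of a consistent algorithm is $T/2$, up to $o(T)$.

## 5 Conclusion

Bounding the total value won replaces the worst-case factor of [1] by a curve of average-case guarantees and needs far less calibration data. With a randomized surrogate in the objective, the leading terms are exactly optimal for every value distribution on a finite feature space. The upper bounds hold for general features. We do not claim that the terms in $\sqrt{KT}$ and $\Delta$ are optimal. Value feedback during the campaign cannot lower $\Gamma$, but it may lower the violation, and quantifying this as a function of the delay is a natural next step.

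## References

[1] J. Han, C. Gan, C. Zhang, J. He, Z. Lin, C. Law, X. Dai. Auto-bidding under return-on-spend constraints with uncertainty quantification. WWW 2026. arXiv:2509.16324.

[2] Z. Feng, S. Padmanabhan, D. Wang. Online bidding algorithms for return-on-spend constrained advertisers. WWW 2023.

[3] S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.

[4] E. F. Chiefari, F. E. Stradi, M. Castiglioni, A. Marchesi. Online resource allocation with general constraints. arXiv:2605.10519.

[5] K. Yu, J. Lee, D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480.

[6] B. Lucier, S. Pattathil, A. Slivkins, M. Zhang. Autobidders with budget and ROI constraints: Efficiency, regret, and pacing dynamics. COLT 2024.

[7] S. Vijayan et al. Online bidding under RoS constraints without knowing the value. arXiv:2503.03195.

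[8] Z. Hu, Y. Wen, Y. Yao, J. Zhang, Z. Zhou. Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448.

[9] P. Shekhar, C. Howard. Decision-calibrated conformal uncertainty for pacing decisions in streaming advertising. arXiv:2606.10187.

[10] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

[11] S. Agrawal, N. Devanur. Fast algorithms for online stochastic convex programming. SODA 2015.

[12] I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. NeurIPS 2021.

[13] A. Angelopoulos, E. Candès, R. Tibshirani. Conformal PID control for time series prediction. NeurIPS 2023.

[14] J. Snell, T. Zollo, Z. Deng, T. Pitassi, R. Zemel. Quantile risk control. ICLR 2023.

[15] J. Horowitz, C. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 1995.

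[16] D. Bergemann, K. Schlag. Robust monopoly pricing. *Journal of Economic Theory*, 2011.

[17] G. Carroll. Robustness and separation in multidimensional screening. *Econometrica*, 2017.

[18] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Proofs of Main Results

### A.1 Proof of Proposition 1

Fix $k$ and let $G(s)=\mathbb P(S>s)$ under $Q_k$, so that $H_k(d)=\int_d^1G$. By the quantile transform we may write $N_k(s)=Y(G(s))$. Here $Y(q)$ counts how many of $n_k$ independent uniform variables lie below $q$.

Let $X$ be binomial with mean $\bar X$. The Chernoff bound gives $\exp\{-(\bar X-i+i\log(i/\bar X))\}$ as an upper bound on $\mathbb P(X\le i)$ for $i\le\bar X$, and on $\mathbb P(X\ge i)$ for $i\ge\bar X$. Applying $\log c\le c-1$ to $c=\sqrt{\bar X/i}$ shows that this is at most $\exp\{-(\sqrt{\bar X}-\sqrt i)^2\}$. The case $i=0$ is immediate.

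For integers $i\ge0$, put $q_i^\pm=(\sqrt i\pm\sqrt{\ell_i})_+^2/n_k$. Exclude the event $\{Y(q_i^+)\le i\}$ when $q_i^+\le1$, and the event $\{Y(q_i^-)\ge i\}$ when $q_i^->0$. Their total probability is at most $2\sum_ie^{-\ell_i}\le4e^{-L}$. Outside these events, monotonicity of $Y$ shows that $Y(q)=i$ implies $q_i^-\le q\le q_i^+$. Hence, for all $s$ and with $N=N_k(s)$,
$$
\big|\sqrt N-\sqrt{n_kG(s)}\big|\le\sqrt{\ell_N}. \tag{5}
$$
This gives $G\le\hat G_k$, and so $H_k\le\hat H_k$.

For the other direction, use $\log(N+1)\le cN+\log(1/c)$ with $c=\delta^2/128$. It gives $\sqrt{\ell_N}\le\frac\delta8\sqrt N+\sqrt{L'}$, where $L'=L+2\log(128/\delta^2)$. By (5), $(1-\frac\delta8)\sqrt N\le\sqrt{n_kG(s)}+\sqrt{L'}$. Therefore
$$
\sqrt{n_k\hat G_k(s)}\le\big(1+\tfrac\delta8\big)\sqrt N+\sqrt{L'}\le\big(1+\tfrac{2\delta}7\big)\sqrt{n_kG(s)}+3\sqrt{L'} .
$$
Square this, using $(x+y)^2\le(1+\frac\delta8)x^2+(1+\frac8\delta)y^2$. We obtain $\hat G_k(s)\le(1+\delta)G(s)+81L'/(\delta n_k)$. Integration over $[d,1]$ gives the upper bound.

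Finally, an empirical distribution function of $n_k$ points has uniform error above $c$ with probability at most $2e^{-2n_kc^2}$ [18]. For $c=\sqrt{L/(2n)}$ this is at most $2e^{-L}$. The total failure probability is at most $6Ke^{-L}\le\alpha$. ∎

### A.2 Proof of Proposition 2

Condition on $z$. The surrogate $w=\hat m(z)+d$ can take every value in $[0,1]$, and clipping $w$ to $[0,1]$ does not increase $\psi_\kappa$. If $\nu$ is the point mass at $w$, the cases $s>w$ and $s\le w$ give
$$\varphi_\kappa(\nu,v)=\max\{(v-w)_+,\,w-\kappa v\}=\psi_\kappa(w,v).$$
Thus $\Gamma\le\Psi$.

The mean of $\psi_1(w,v)=|v-w|$ is minimized at a median. Choosing $s=\mathbb Ev$ gives $\mathbb E\varphi_1(\nu,v)\ge\mathbb E(v-\mathbb Ev)_+=\frac12\mathbb E|v-\mathbb Ev|$ for every $\nu$. This proves the displayed chain.

If $\operatorname{ess\,sup}v\le\kappa\operatorname{ess\,inf}v$, then $w=\operatorname{ess\,sup}v$ has zero loss. Otherwise choose $s$ strictly between $\kappa\operatorname{ess\,inf}v$ and $\operatorname{ess\,sup}v$, and let $c=\nu([s,\infty))$. The events $\{\kappa v<s\}$ and $\{v>s\}$ are disjoint and $\varphi_\kappa\ge0$, so
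$$\mathbb E\varphi_\kappa(\nu,v)\ge c\,\mathbb E(s-\kappa v)_++\mathbb E(v-s-\kappa c)_+ .$$
The right side is continuous and positive for $c\in[0,1]$. Hence $\Psi(\kappa)\ge\Gamma(\kappa)>0$. ∎

### A.3 Proof of Theorem 1

Payments are at most 1, and the bid is zero once less than 1 remains. So the budget is respected. Let $\tau$ be the number of rounds in which Steps 1–7 run, and let $A=\sum_{t\le\tau}r_t$. Write $\mathbb E_{t-1}$ for expectation given the calibration data and the first $t-1$ rounds. These determine $\lambda_t$, $\mu_t$, $d_t$ and the event $\{t\le\tau\}$.

We use the standard bound for projected subgradient descent [19]. Take any sequence of at most $T$ convex losses with subgradients of norm at most 1, on a convex set of diameter $D_0$. With step size $c$, the regret against every fixed point is at most $D_0^2/(2c)+cT/2$.

**Step 1. The RoS multiplier.** We show that, in both modes and for every request sequence,
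$$
\sum_{t\le\tau}\lambda_tg_t+\Delta\max_{t\le\tau+1}(1+\lambda_t)\le2\sqrt T+2\Delta, \tag{6}
$$
$$
\mathrm{Spend}-A=-\sum_{t\le\tau}g_t\le V_0 . \tag{7}
$$

Since $w_t\le1+d_{t,k_t}$ and $h_t\le1-d_{t,k_t}$, we have $g_t\in[-1,2]$ and $u_t\in[0,2]$. By truthfulness,
$$
b_t\ \text{ maximizes }\ (u_t+\lambda_tw_t)\,x_t(b)-(\mu_t+\lambda_t)\,p_t(b). \tag{8}
$$
The maximum is nonnegative, so $\lambda_tg_t\ge-u_t\ge-2$. Adding $g_t\ge-1$ gives $g_t\ge-3y_t$. It follows that $\tilde y_t$ and $y_{t+1}$ are both at least $(1-3\eta)y_t\ge y_t/2$, and
$$\lambda_{t+1}-\lambda_t=\frac{y_t-y_{t+1}}{y_ty_{t+1}}\le3\eta(1+\lambda_{t+1}).$$
Because $\lambda_1=0\le\lambda_{\tau+1}$, the total decrease of $\lambda_t$ is at most its total increase. Hence
$$
\sum_{t\le\tau}(\lambda_t-\lambda_{t+1})g_t\le2\sum_{t\le\tau}|\lambda_{t+1}-\lambda_t|\le12\eta\sum_{t\le\tau}(1+\lambda_{t+1}). \tag{9}
$$

Let $e_t=(\tilde y_t-1)_+/\eta$. Then
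$$y_{t+1}-y_t=\eta(g_t+a+o_t-e_t),\qquad \lambda_{t+1}e_t=0. \tag{10}$$
The function $\Phi(y)=\log y-y$ is concave, is maximized at $y_1=1$, and has $\Phi'(y_{t+1})=\lambda_{t+1}$. Thus $\sum_{t\le\tau}\lambda_{t+1}(y_{t+1}-y_t)\le\Phi(y_{\tau+1})-\Phi(1)\le0$. By (10), $\sum_{t\le\tau}\lambda_{t+1}(g_t+a+o_t)\le0$. Adding (9) and using $a\ge12\eta$ gives
$$\sum_{t\le\tau}\lambda_tg_t\le2\sqrt T-\sum_{t\le\tau}\lambda_{t+1}o_t .$$
If $o_t>0$, then $y_{t+1}=f_t\le\frac12$. So in every round
$$\lambda_{t+1}o_t\ge\frac{o_t}{2f_t}=\Delta\Big(\frac1{f_{t+1}}-\frac1{f_t}\Big).$$
The right sides sum to $\Delta(1/f_{\tau+1}-2)$. Since $y_t\ge f_t\ge f_{\tau+1}$, we have $1+\lambda_t\le1/f_{\tau+1}$ for $t\le\tau+1$. This proves (6).

For (7), suppose $o_t>0$. Then $\tilde y_t<f_t\le y_t$, so $a<-g_t\le3y_t$ and $o_t\le-g_t\le1$. Therefore $f_t>y_t/2>a/6$ and $f_{t+1}\ge\frac23f_t>a/9$. The floor changes only in such rounds, so
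$$1/f_{\tau+1}\le\max\{2,9/a\}\le\min\{9T/\Delta,\,5\sqrt T\}. \tag{11}$$
Using $c\le\log_2(1+c)$ on $[0,1]$,
$$\sum_{t\le\tau}o_t\le2\Delta\log_2\frac{f_1}{f_{\tau+1}}\le2\Delta\log_2\frac{5T}\Delta .$$
Summing (10) gives $-\sum_{t\le\tau}g_t\le1/\eta+aT+\sum_{t\le\tau}o_t\le V_0$.

**Step 2. From one auction to the horizon.**

**Lemma 1.** *Let $M\in[0,1]$ be a constant, and let the $X_t$ be bounded random variables. Suppose that on $\{t\le\tau\}$,*
$$M\le\mathbb E_{t-1}\big[X_t+\lambda_tg_t+\mu_t(\rho-p_t(b_t))\big]+(1+\lambda_t)\varepsilon_t .$$
*Then $TM\le\mathbb E\sum_{t\le\tau}X_t+R_0$.*

*Proof.* Step 7 of the algorithm is projected gradient descent on the losses $\mu(\rho-p_t(b_t))$, with regret at most $\sqrt T/\rho$. If $\tau=T$, compare with $\mu=1/T$. If $\tau<T$, then $\mathrm{Spend}>B-1$, and we compare with $\mu=1/\rho$. In both cases
$$\sum_{t\le\tau}\mu_t(\rho-p_t(b_t))\le\tau-T+2\sqrt T/\rho .$$
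Sum the hypothesis over $t\le\tau$ and take expectations. By (6) and $\sum_t\varepsilon_t\le\Delta$,
$$\mathbb E[M\tau+T-\tau]\le\mathbb E\sum_{t\le\tau}X_t+R_0 .$$
The left side is at least $TM$. ∎

If instead $\mathrm{MD}>\Delta$, then (11) bounds the additional term by $5\sqrt T(\mathrm{MD}-\Delta)$.

**Step 3. Upper bound on the offline optimum.** For a request $\gamma$ and $\lambda,\mu\ge0$, define
$$D(\gamma;\lambda,\mu)=\sup_b\big[(1+\lambda)vx(b)-(\lambda+\mu)p(b)\big]\in[0,1+\lambda].$$
Weak duality gives $\mathrm{OPT}\le\mu B+\sum_tD(\gamma_t;\lambda,\mu)$. So for every fixed $(\lambda,\mu)$ and every $t$,
$$\frac{\mathbb E\,\mathrm{OPT}}T\le\mu\rho+\mathbb E_{\bar{\mathcal P}}D\le\mu\rho+\mathbb E_{\mathcal P_t}D+(1+\lambda)\varepsilon_t .$$
Since $\gamma_t$ is independent of the past, on $\{t\le\tau\}$ we get
$$
\frac{\mathbb E\,\mathrm{OPT}}T\le\mu_t\rho+\mathbb E_{t-1}D(\gamma_t;\lambda_t,\mu_t)+(1+\lambda_t)\varepsilon_t . \tag{12}
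$$
On $\mathcal E$, conditioning further on $k_t$ and applying Proposition 1 gives
$$
\mathbb E_{t-1}(v_t-w_t)_+\le\mathbb E_{t-1}H_{k_t}(d_{t,k_t})\le\mathbb E_{t-1}h_t . \tag{13}
$$

Now take the deterministic mode. The inequality $v_tx\le w_tx+(v_t-w_t)_+$ and (8) give
$$D(\gamma_t;\lambda_t,\mu_t)\le(1+\lambda_t)\big[w_tx_t(b_t)+(v_t-w_t)_+\big]-(\lambda_t+\mu_t)p_t(b_t).$$
By (13), the conditional mean of the right side is at most $\mathbb E_{t-1}[r_t+\lambda_tg_t-\mu_tp_t(b_t)]$. By (12) and Lemma 1 with $X_t=r_t$,
$$
\mathbb E\,\mathrm{OPT}\le\mathbb EA+R_0 . \tag{14}
$$

**Step 4. Comparing the recorded and true values.** For $d\in[-1,1]^K$, consider the convex loss
$$(\hat m(z_t)+d_{k_t})_+\,x_t(b_t)+\hat H_{k_t}(d_{k_t}).$$
It equals $r_t$ at the current offset vector. Step 4 of the algorithm is projected subgradient descent on these losses, with subgradients of norm at most 1. Its regret is at most $2\sqrt{KT}$.

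Also, $c_+x\le\kappa vx+(c-\kappa v)_+$ for all real $c$ and all $x\in[0,1]$. Hence, in both modes, for every request sequence, every $d$ and every $\kappa\ge1$,
$$
A\le\kappa\,\mathrm{Reward}+\sum_{t\le T}\Big[(\hat m(z_t)+d_{k_t}-\kappa v_t)_++\hat H_{k_t}(d_{k_t})\Big]+2\sqrt{KT}. \tag{15}
$$
Choose $d$ to attain the minima in $\Psi(\kappa)$ and take expectations. On $\mathcal E$, Proposition 1 gives
$$\mathbb EA\le\kappa\,\mathbb E\,\mathrm{Reward}+(1+\delta)T\Psi(\kappa)+E_\delta .$$
Together with (14) this proves (3), and together with (7) it proves (4). ∎

### A.4 Proof of Corollary 1

Write $\hat v_t=\hat m(z_t)+d_{k_t}$. Here $d_k$ is the $(1-\alpha/T)$-quantile of the uniform law on the $n_k$ scores and one point at $+\infty$.

Since $d_k$ is finite, for $s\ge d_k$ the count $N=N_k(s)$ satisfies $N+1\le\alpha(n_k+1)/T\le2n_k/T$. Using $\ell_N\le L+2N$ and $L\ge2$,
$$\hat G_k(s)\le\frac{6N+2L}{n_k}\le\frac{3L(N+1)}{n_k}\le\frac{6L}T .$$
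Thus $\hat H_k(d_k)\le12L/T$. Moreover, $\hat v_t\le(1+\xi)v_t$ for every $t$.

Inequality (15) holds for each request sequence, so we may take $\kappa=1+\xi$ in it. This gives $A\le(1+\xi)\,\mathrm{Reward}+12L+2\sqrt{KT}$. Now apply (14) and (7). ∎

### A.5 Proof of Theorem 2

**Lemma 2.** *Let $(x,p)$ be truthful, $c\ge0$, $e>0$ and $v\in[0,1]$. Let $u\sim\nu$ and $b_u=(u+c)/e$. Then*
$$\sup_b\big[(v+c)x(b)-e\,p(b)\big]\le\mathbb E_u\big[(\kappa v+c)x(b_u)-e\,p(b_u)\big]+\varphi_\kappa(\nu,v).$$

*Proof.* We write the auction as a mixture of posted prices. For $\sigma\in(0,1)$, the set $I_\sigma=\{b\ge0:x(b)>\sigma\}$ is either empty or a half-line with left endpoint $s_\sigma$. Integrating over the nonempty layers,
$$x(b)=\int\mathbf 1\{b\in I_\sigma\}\,d\sigma,\qquad p(b)=\int_0^b(x(b)-x(b'))\,db'=\int s_\sigma\mathbf 1\{b\in I_\sigma\}\,d\sigma .$$

Fix a layer and put $s=es_\sigma-c$. For every $b$, it contributes at most $(v-s)_+$ to the left side. To the expectation on the right it contributes $(\kappa v-s)\nu([s,\infty))$ if $I_\sigma$ is closed, and $(\kappa v-s)\nu((s,\infty))$ otherwise.

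In the first case, the difference is at most $\varphi_\kappa(\nu,v)$ by definition. In the second, the same bound follows by applying the definition at $s'>s$ and letting $s'\downarrow s$. Integrate over $\sigma$ and use $\varphi_\kappa\ge0$. ∎

Put $X_t=\kappa v_tx_t(b_t)+\varphi_\kappa(\nu_{k_t},v_t)$. We have
$$D(\gamma_t;\lambda_t,\mu_t)\le\sup_b\big[(v_t+\lambda_tw_t)x_t(b)-(\lambda_t+\mu_t)p_t(b)\big]+\lambda_t(v_t-w_t)_+ .$$
Apply Lemma 2 with $c=\lambda_tw_t$ and $e=\lambda_t+\mu_t$, and then (13). This gives
$$\mathbb E_{t-1}D(\gamma_t;\lambda_t,\mu_t)\le\mathbb E_{t-1}[X_t+\lambda_tg_t-\mu_tp_t(b_t)].$$
By (12), Lemma 1 and $X_t\ge0$,
$$
\mathrm{Reg}_\kappa\le T\sum_k\pi_k\,\mathbb E_k\varphi_\kappa(\nu_k,v)+R_0 . \tag{16}
$$

The floor leaves $\nu([s,\infty))$ unchanged for $s>\omega$. For $s\le\omega$, the expression defining $\varphi_\kappa(\nu_k,v)$ equals $\max\{v,s\}-\kappa v\le\omega$. Hence $\varphi_\kappa(\nu_k,v)\le\varphi_\kappa(\hat\nu_k,v)+\omega$.

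Every function $\varphi_\kappa(\nu,\cdot)$ is $\kappa$-Lipschitz on $[0,1]$. By integration by parts and Proposition 1, its empirical and true means differ by at most $\kappa\sqrt{L/(2n)}$ on $\mathcal E$. Therefore
$$\mathbb E_k\varphi_\kappa(\hat\nu_k,v)-\inf_\nu\mathbb E_k\varphi_\kappa(\nu,v)\le\kappa\sqrt{2L/n}+1/\sqrt n\le3\kappa\sqrt{L/n}.$$
Substituting into (16) gives the regret bound. The violation bound is part of Theorem 1. ∎

### A.6 Proof of Theorem 3

A *posted price* $s\in[0,1]$ is the truthful auction with $x(b)=\mathbf 1\{b\ge s\}$ and $p(b)=sx(b)$. The price $s=\infty$ means $x\equiv p\equiv0$, and it contributes zero to the expressions below.

**Part (a).** Fix an integer $j\ge1$ and the grid $\mathcal G=\{0,1/j,\dots,1\}$. Fix a feature $z$, and let $\Gamma_z=\inf_\nu\mathbb E_z\varphi_\kappa(\nu,v)$. Each conditional law of a price $s\in\mathcal G\cup\{\infty\}$ given $v$ defines a vector
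$$Z(b)=\mathbb E_z\big[(v-s)_+-(\kappa v-s)\mathbf 1\{s\le b\}\big],\qquad b\in\mathcal G .$$
These vectors form a bounded convex subset of $\mathbb R^{j+1}$. Apply the minimax theorem to its closure and to the simplex of laws $\nu$ on $\mathcal G$:
$$
\sup_Z\min_bZ(b)=\min_\nu\mathbb E_z\max_{s\in\mathcal G\cup\{\infty\}}\big\{(v-s)_+-(\kappa v-s)\nu([s,\infty))\big\}\ge\Gamma_z-\frac1j .
$$
For the last inequality, round any $s\in[0,1]$ up to the grid. This leaves $\nu([s,\infty))$ unchanged and changes the expression by at most $1/j$. Prices outside $[0,1]$ give at most zero.

For each $z$, choose a conditional law with $\min_bZ(b)\ge\Gamma_z-2/j$. This defines a market, in which we set $\rho=\min\{1,\mathbb E[s\mathbf 1\{v>s\}]+1/j\}$.

Buying the impressions with $v>s$ satisfies the RoS constraint. By the law of large numbers, it satisfies the budget with probability tending to one. So
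$$\mathbb E\,\mathrm{OPT}\ge T\,\mathbb E[v\mathbf 1\{v>s\}]-o(T).$$

Given $z_t$, an online bid is independent of $(v_t,s_t)$, and it has the same effect as some bid in $\mathcal G$. Hence
$$\mathbb E[\kappa\,\mathrm{Reward}-\mathrm{Spend}]\le T\big(\mathbb E(v-s)_+-\Gamma(\kappa)+2/j\big).$$
Adding $\mathrm{Spend}\le\rho T$ gives $\mathrm{Reg}_\kappa\ge T(\Gamma(\kappa)-3/j)-o(T)$. Let $j\to\infty$.

**Part (b).** Fix $z$, and let $F_z^{-1}$ be the conditional quantile function of $v$. For $\sigma\in(0,1)$, put $v^+(\sigma)=F_z^{-1}(1-\sigma)$ and $v^-(\sigma)=F_z^{-1}(\sigma)$. Let $q_z=\sup\{\sigma:v^+(\sigma)>\kappa v^-(\sigma)\}$, with $q_z=0$ if this set is empty. Note that $q_z\le\frac12$. Let $U_z^\pm=\int_0^{q_z}v^\pm(\sigma)\,d\sigma$.

Let $w$ be the larger of the right limit of $v^+$ and the left limit of $\kappa v^-$ at $q_z$, taking the latter to be 0 if $q_z=0$. Since $v^+$ is nonincreasing and $v^-$ is nondecreasing, $w\in[0,1]$ and
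$$\kappa v^-\le w\le v^+\ \text{ on }(0,q_z),\qquad v^+\le w\le\kappa v^-\ \text{ on }(q_z,1).$$
Thus $\mathbb E_z(v-w)_+=U_z^+-q_zw$ and $\mathbb E_z(w-\kappa v)_+=q_zw-\kappa U_z^-$. It follows that
$$
\Psi(\kappa)\le\sum_z\pi_z(U_z^+-\kappa U_z^-). \tag{17}
$$

Fix $\epsilon\in(0,1)$, and define two markets $M^+$ and $M^-$ with $\rho=1$. Draw $z$ and an independent uniform $\sigma$. The posted price is $(1-\epsilon)U_z^+/q_z$ if $\sigma<q_z$, and $\infty$ otherwise. In $M^\pm$ the value is $v^\pm(\sigma)$. Both markets have marginal $Q$, and $M^+$ is easy.

The bidder's observations have the same law in both markets. So the expected number $J_z\le T\pi_zq_z$ of wins with feature $z$ is also the same. Given $z$ and $\sigma<q_z$, the bid is independent of $\sigma$, so such a win has mean value $U_z^\pm/q_z$.

In the sums below, omit features with $q_z=0$. In $M^+$, buying everything on offer is feasible with probability tending to one, by the law of large numbers. Hence
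$$\mathrm{Reg}_1(M^+)\ge\sum_z\Big(T\pi_z-\frac{J_z}{q_z}\Big)U_z^+-o(T),\qquad
\mathrm{Vio}_\kappa(M^-)\ge\sum_z\frac{J_z}{q_z}\big(U_z^+-\kappa U_z^-\big)-\epsilon T .$$
Since $U_z^+\ge U_z^+-\kappa U_z^-$, inequality (17) shows that these two quantities sum to at least $T\Psi(\kappa)-\epsilon T-o(T)$. Divide by $T$, let $T\to\infty$, and then let $\epsilon\to0$.

**Part (c).** The complement of $\mathcal E$ contributes at most $\alpha T=1$ to any regret or violation. Also $L/n\to0$. Theorem 2 therefore gives $\mathsf R_\kappa\le\Gamma(\kappa)$. Bound (4) gives $\mathsf V_{\kappa'}\le(1+\delta)\Psi(\kappa')$ for every $\delta\in(0,1]$. By parts (a) and (b), it remains only to prove consistency.

Fix an easy market with its bid $\bar b$, and calibration data in $\mathcal E$. For the analysis, draw $u_t\sim\nu_{k_t}$ in the rounds after $\tau$ as well. The constant $M=\mathbb E[u_tx_t(\bar b)]\in[0,1]$ does not depend on $t$. By (13) and the definition of an easy market,
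$$\mathbb E_{t-1}[w_tx_t(\bar b)+h_t-p_t(\bar b)]\ge0,\qquad \rho-\mathbb E\,p_t(\bar b)\ge0 .$$
Comparing $b_t$ with $\bar b$ in (8) now gives
$$M\le\mathbb E_{t-1}\big[u_tx_t(b_t)+\lambda_tg_t+\mu_t(\rho-p_t(b_t))\big].$$
By Lemma 1,
$$\mathbb E\sum_{t\le T}u_t\big(x_t(\bar b)-x_t(b_t)\big)\le R_0 .$$
Each difference is nonnegative, $u_t\ge\omega$, and $\mathrm{OPT}\le\sum_tv_tx_t(\bar b)$. Hence $\mathrm{Reg}_1\le R_0/\omega=O(T^{3/4})$. ∎

### A.7 Proof of Proposition 3

In $M_1$, all calibration values equal $\frac12$ with probability $(1-q)^n>e^{-2qn}=\alpha$. The reward guarantee must therefore hold for this calibration set.

Buying everything in $M_1$ is feasible whenever at least $qT/2$ values equal 1. By Chebyshev's inequality, this has probability at least $1-4/(qT)\ge\frac12$. So $\mathbb E\,\mathrm{OPT}\ge T/4$, and on this calibration set the algorithm wins at least $T/8$ auctions in expectation.

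In $M_0$ the calibration set is always this one, and the online observations have the same law as in $M_1$. The algorithm again wins at least $T/8$ auctions in expectation. Each win costs $q/4$ more than its value, so
$$\mathrm{Vio}_1\ge\frac{qT}{32}=\frac{T\log(1/\alpha)}{64\,n}. \qquad ∎$$
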